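# Blurring Restores Hierarchies: Attracting States of Gaussian Blurring Mean Shift in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Blurring Mean Shift (GBMS) merges every finite Euclidean dataset into one point, so its clusters are transient. We ask whether a hierarchy can be a stable state of its hyperbolic version, in which each point moves to a weighted Fréchet mean. It can. Every tree with bounded degrees, all at least three, has an embedding to which the iteration returns exponentially fast after all its nodes are perturbed at once. For symmetric orbits of convex cocompact groups in $\mathbb H^p$, we determine the behaviour at large bandwidth. The whole spectrum of the linearized iteration, in the supremum norm, tends to $\delta/(p-1)$, where $\delta$ is the growth exponent of the data. The orbit is attracting when $\delta<p-1$ and linearly unstable when $\delta=p-1$. Thus heavy blurring restores regular trees and destabilizes regular tilings. On a hierarchy truncated to $N$ observations, it reduces adversarial errors of constant size in the upper levels to $O(N^{-c})$.

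## 1 Introduction

Blurring mean shift clusters data by repeatedly replacing every observation with a kernel-weighted mean of all observations. With a Gaussian kernel, every pair of points attracts. A finite Euclidean dataset therefore converges to one point [1], and clusters have to be read off early [2].

Pratihar, Seal, Das and Chattopadhyay [3] carried this procedure to hyperbolic space under the name **HypeGBMS**, with hierarchical data in mind. Trees embed well in that space, but repeated averaging might still erase them. This suggests a question:

> Can an embedded hierarchy be an *attracting state* of hyperbolic blurring, so that the iteration removes noise and keeps every node?

We study the weighted Fréchet mean update, which is the reference update in the convergence analysis of [3]. The algorithm implemented there substitutes an iterated Möbius sum. That sum depends on the origin and on the order of the data, and we make no claim about it.

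**Contributions.**

1. For symmetric orbits, we prove that the contraction factor at large bandwidth tends to $\delta/(p-1)$. When this number is below one, the orbit attracts a neighbourhood whose radius does not depend on the bandwidth (Theorem 1).
2. We prove that the condition is sharp. Orbits with $\delta=p-1$ are linearly unstable at large bandwidth, and all symmetric orbits are linearly unstable at small bandwidth (Theorem 2).
3. Without any group symmetry, we show that every tree with degrees in $[3,D]$ has an attracting embedding (Theorem 3).
4. We show that finite pieces of an attracting hierarchy are denoised for a number of iterations proportional to the distance from the leaves (Theorem 4).

Two effects produce these results. In negative curvature, a distant neighbour exerts a restoring force against transverse displacements that grows with its distance. In addition, the errors of the neighbours cancel, although for adversarial errors this takes two iterations rather than one. Proving this cancellation is the main step.

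## 2 Related Works

Cheng [1] proved collapse for everywhere positive kernels, and Carreira-Perpiñán [2] found cubic convergence for Gaussian populations. Yamasaki and Tanaka [4] proved convergence results that allow several limiting clusters. By Cheng's theorem, such limits require a truncated kernel.

Related dynamics model self-attention on spheres. There, well-separated clusters are metastable [5], and causal masking with anisotropic score and value matrices can make several clusters stable [6]. The hyperbolic swarms of [7] use transient clusters or a normalization that prevents consensus. In our setting, the unmodified Gaussian attraction holds the clusters in place, even when the bandwidth far exceeds their separation.

Several ideas come from geometry. The tree drawings are Sarkar's [8]. Moving one point against *frozen* data resembles the barycenter map of Besson, Courtois and Gallot [9], whose Jacobian bound involves the same ratio of growth exponents. Here all the data move together, and we show that the ratio still governs the coupled system. The Gaussian weights concentrate on a wide, distant annulus, as the heat kernel does in the work of Lemm and Markovic [10]. Our cancellation lemma is an almost-orthogonality argument of Littlewood–Paley type.

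## 3 Preliminaries

### 3.1 Hyperbolic space

Let $\mathbb H=\mathbb H^p$, $p\ge2$, have curvature $-1$ and distance $d$. Curvature $-\kappa$ reduces to this case on multiplying all lengths, including the bandwidth, by $\sqrt\kappa$.

Let $e_{xy}$ be the unit vector at $x$ pointing to $y$, with $e_{xx}=0$. In formulas involving a pair $x,y$, we abbreviate $d=d(x,y)$, so that $\log_xy=d\,e_{xy}$. Write $(a\otimes b)v=\langle b,v\rangle a$. The Hessian of $\frac12d(\cdot,y)^2$ at $x$ and the derivative of $\log_xy$ in $y$ are

$$H_{xy}=e_{xy}\otimes e_{xy}+d\coth d\,(I-e_{xy}\otimes e_{xy}),\qquad T_{xy}=-e_{xy}\otimes e_{yx}+\frac{d}{\sinh d}\Pi_{xy}.$$

Here $\Pi_{xy}$ is projection onto $e_{yx}^\perp$ followed by parallel transport to $x$, and $H_{xx}=T_{xx}=I$. Thus $H_{xy}\succeq I$ and $\|T_{xy}\|\le1$. By strong convexity, the Fréchet mean $\bar x$ of points $x_j$ with probability weights $w_j$ satisfies

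$$d(z,\bar x)\le\Big|\sum_jw_j\log_zx_j\Big|\qquad(z\in\mathbb H).\tag{1}$$

Put $(y|z)_x=\frac12[d(x,y)+d(x,z)-d(y,z)]$. The hyperbolic half-angle formula gives

$$|e_{xy}-e_{xz}|\le2e^{-(y|z)_x}.\tag{2}$$

The points at distance $r$ from $x$ on $[x,y]$ and $[x,z]$ are at a distance $s$ with $\sinh(s/2)=\frac12|e_{xy}-e_{xz}|\sinh r$. Hence $s\le1$ if $r\le(y|z)_x$, and

$$d(q,y)\le d(x,y)-d(x,q)+1\quad\text{if }q\in[x,z],\ d(x,q)\le(y|z)_x.\tag{3}$$

### 3.2 Blurring and attracting sets

Let $K(x,y)=\exp(-d^2/2\sigma^2)$. One iteration moves all observations simultaneously:

$$x_i'=\arg\min_{z\in\mathbb H}\sum_jK(x_i,x_j)\,d(z,x_j)^2.\tag{4}$$

A *node set* $V\subset\mathbb H$ is a set whose pairwise distances are bounded away from zero. Any ball of radius $r$ then contains $O(e^{(p-1)r})$ nodes.

A *sample* consists of $n\ge1$ observations $x_{v,a}=\exp_vu_{v,a}$ of each node $v$. Its error is $\|u\|=\sup_{v,a}|u_{v,a}|$, and all operator norms on fields refer to this norm. For bounded $u$ the sums in (4) converge, and we write the update as $u\mapsto\Phi(u)$. The iteration does not use the labels $v$.

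**Definition.** The set $V$ is *stationary* if $\Phi(0)=0$. It is *attracting with rate* $\theta\in(0,1)$ if there are $\varepsilon,C>0$ such that, for every $n$,

$$\|\Phi^t(u)\|\le C\theta^t\|u\|\qquad\text{whenever }\|u\|\le\varepsilon,\ t\ge0.$$

No set in $\mathbb R^p$ is attracting, because a common translation of the observations is never corrected. In $\mathbb H$, no finite set with at least two nodes is stationary, because an endpoint of a diameter is pulled inward. We therefore begin with infinite hierarchies and return to finite data in Section 8.

### 3.3 Symmetric orbits

A *symmetric orbit* is a set $V=\Gamma o$, where $\Gamma$ is a nonelementary discrete group of isometries satisfying two conditions:

1. $\Gamma$ is convex cocompact: geodesic segments between nodes stay within a bounded distance of $V$.
2. The stabilizer of $o$ acts irreducibly on the real vector space $T_o\mathbb H$.

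Write $|x|=d(o,x)$ and $\mathcal N(r)=\#\{x\in V:|x|\le r\}$. We use three classical results.

- **(F1)** There is $\delta\in(0,p-1]$ with $C^{-1}e^{\delta r}\le\mathcal N(r)\le Ce^{\delta r}$ for all $r\ge0$. It equals the Hausdorff dimension of the limit set [11].
- **(F2)** We have $\delta=p-1$ if and only if $\mathbb H/\Gamma$ is compact [12, 13].
- **(F3)** In the compact case, $\mathcal N(r)=c_\Gamma\int_0^r\sinh^{p-1}s\,ds+O(e^{\delta'r})$ for some $c_\Gamma>0$ and $0<\delta'<p-1$ [14].

**Examples.** Draw the $k$-regular tree, $k\ge3$, in $\mathbb H^2$ with edges of length $\ell$ and equal angles. Suppose that $\cosh(\ell/2)\sin(\pi/k)>1$. Then the perpendicular bisectors of the edges at a vertex are disjoint, even at infinity, and the vertices form a symmetric orbit with $\delta<1$. The vertices of a regular tiling by compact polygons form a symmetric orbit with $\delta=1$.

## 4 Linearization of the Update

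For a stationary set $V$, put

$$Z_x=\sum_{y\in V}K(x,y),\qquad P(x,y)=\frac{K(x,y)}{Z_x},\qquad\mathcal H_x=\sum_{y\in V}P(x,y)H_{xy}.$$

With $\bar u_y=\frac1n\sum_bu_{y,b}$, define

$$(Ju)_{x,a}=\mathcal H_x^{-1}\sum_yP(x,y)\Big[\frac{d^2}{\sigma^2}\big(\langle u_{x,a},e_{xy}\rangle+\langle\bar u_y,e_{yx}\rangle\big)e_{xy}+T_{xy}\bar u_y\Big].\tag{5}$$

**Proposition 1.** *There is $C_0=C_0(p)$ with the following property. Let $V$ be stationary and*

$$\Lambda=\sup_{x\in V}\|\mathcal H_x^{-1}\|\sum_yP(x,y)(1+d)e^{C_0(1+d)/\sigma^2}.$$

*Then $\Lambda<\infty$, $\|J\|\le C$, and $\|\Phi(u)-Ju\|\le C\|u\|^2$ for $\|u\|\le1/C$. The constant $C$ depends only on $p$ and an upper bound for $\Lambda$.*

The proof is in the Appendix.

**Remark.** Iterating gives $\Phi^k(u)=J^ku+O_k(\|u\|^2)$. Hence, if $\|J^k\|\le\theta^k/2$ for some $k$ and all $n$, then $V$ is attracting with rate $\theta$. The constants depend only on $p,k,\theta$ and the bound for $\Lambda$. Conversely, attraction with rate $\theta$ forces $\|J^t\|\le C\theta^t$, so the spectral radius of $J$ is at most $\theta$.

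## 5 Convergence Analysis at Large Bandwidth

Let $V$ be a symmetric orbit. Then $Z_x=Z$ is constant. Write $\mathbb E$ for expectation with $d=d(x,y)$ and $y\sim P(x,\cdot)$; the law of $d$ does not depend on $x$.

By irreducibility, the stabilizer of a node fixes no nonzero vector, and every symmetric operator commuting with it is scalar. Therefore

$$\sum_{y\in V}\chi(d(x,y))\,e_{xy}=0\tag{6}$$

whenever the sum converges absolutely. In particular, $V$ is stationary at every bandwidth. Moreover $\mathcal H_x=hI$, and (5) becomes

$$(Ju)_{x,a}=\alpha u_{x,a}+\frac1h\sum_yP(x,y)\Big[\frac{d^2}{\sigma^2}e_{xy}\otimes e_{yx}+T_{xy}\Big]\bar u_y,\tag{7}$$

where

$$h=\frac{\mathbb E[1+(p-1)d\coth d]}{p},\qquad\alpha=\frac{\mathbb E\,d^2}{p\,h\,\sigma^2}.$$

In this section, sums run over nodes and constants $C$ may depend on $V$ but not on $\sigma$ or $n$.

### 5.1 Counting estimates

Put

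$$\Delta(x,z)=|x|+d(x,z)-|z|=2(o|z)_x,\qquad V_k=\{x\in V:\lfloor|x|\rfloor=k\}.$$

Thus $\Delta(x,z)$ is the detour made by going from $o$ to $z$ through $x$. Below, $\chi$ is any $C^1$ function on $\mathbb R$ with $\chi$ and $\chi'$ integrable.

**Lemma 1.** *For all nodes and all integers $i,k\ge0$:*

*(a)* $\displaystyle\sum_{x\in V_k}e^{-\delta\Delta(x,z)}\le C$.

*(b)* $\displaystyle\sum_{z:\,\Delta(y,z)\ge i}e^{-\delta d(y,z)}|\chi(d(y,z))|\le Ce^{-\delta i/2}\big(\|\chi\|_1+\|\chi'\|_1\big)$.

*(c)* $\displaystyle\sum_ze^{-\delta d(y,z)}\sup_{|s|\le\Delta(y,z)+1}\big|\chi(d(y,z)+s)-\chi(d(y,z))\big|\le C\|\chi'\|_1$.

*Proof.* By convex cocompactness and (F1), a ball of radius $r$ centred on a segment between nodes contains at most $Ce^{\delta r}$ nodes.

For (a), let $x\in V_k$ have $\lfloor\Delta(x,z)\rfloor=i$. By (3), it lies within $\Delta/2+1$ of the point of $[o,z]$ at distance $(x|z)_o=|x|-\Delta/2$ from $o$. All such $x$ therefore lie in one ball of radius $i/2+3$ centred on $[o,z]$. There are at most $Ce^{\delta i/2}$ of them, and summing over $i$ proves (a).

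Next, let $\lfloor d(y,z)\rfloor=j$ and $\Delta(y,z)\ge i$. By (3), $z$ lies within $j-i/2+2$ of the point of $[y,o]$ at distance $i/2$ from $y$. So the sum of $e^{-\delta d(y,z)}$ over these $z$ is at most $Ce^{-\delta i/2}$. Part (b) follows from $\sum_j\sup_{[j,j+1]}|\chi|\le\|\chi\|_1+\|\chi'\|_1$.

For (c), if $\lfloor\Delta(y,z)\rfloor=i$, the supremum is at most $\int_{j-i-2}^{j+i+3}|\chi'|$. The whole sum is thus at most $C\sum_i(2i+5)e^{-\delta i/2}\|\chi'\|_1$. ∎

For the rest of this section let $\sigma\ge1$, and put

$$m=\delta\sigma^2,\qquad g(r)=e^{-(r-m)^2/2\sigma^2}.$$

Completing the square gives $e^{-r^2/2\sigma^2}=e^{\delta^2\sigma^2/2}e^{-\delta r}g(r)$. By (F1),

$$Z=\int_0^\infty\frac r{\sigma^2}e^{-r^2/2\sigma^2}\mathcal N(r)\,dr\ge C^{-1}\sigma e^{\delta^2\sigma^2/2}.\tag{8}$$

Consequently

$$P(x,y)=\frac{b_\sigma}{\sigma}e^{-\delta d}g(d),\qquad b_\sigma\le C.\tag{9}$$

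Lemma 1(b) now gives, for each fixed $\lambda$,

$$\mathbb E\cosh\frac{\lambda(d-m)}\sigma\le C_\lambda,\qquad\sum_{z:\,\Delta(x,z)\ge i}P(x,z)\le Ce^{-\delta i/2}.\tag{10}$$

So a node is averaged mainly with nodes at distance $\delta\sigma^2+O(\sigma)$.

### 5.2 Cancellation in two steps

The leading coupling between nodes in (7) is a multiple of the operator

$$(Su)_x=\sum_yP(x,y)\langle u_y,e_{yx}\rangle e_{xy}.$$

We have $\|S\|\le1$. The norm does not tend to zero, since the $u_y$ can be chosen to reinforce each other at $x$. We show that $\|S^2\|$ does. Define

$$\eta(x,z)=\langle e_{xo},e_{xz}\rangle,\qquad f_k(z)=\sum_{x\in V_k}e^{-\delta\Delta(x,z)}\eta(x,z).$$

By Lemma 1(a), $|f_k|\le C$.

**Lemma 2** (Distant levels are almost orthogonal). *With $\beta=\min(1,\delta/2)$,*

$$\Big|\sum_ze^{-\delta|z|}\chi(|z|)f_k(z)f_l(z)\Big|\le C\big(\|\chi'\|_1+e^{-\beta|k-l|}\|\chi\|_1\big).$$

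*Proof.* Assume $k\le l$. Let $x\in V_k$, $y\in V_l$, $z\in V$, and put $\epsilon=2e^{k+1-(y|z)_o}$. For $q\in[o,x]$, (2) gives

$$|e_{qy}-e_{qz}|\le2e^{|q|-(y|z)_o}.$$

At $q=x$ this yields $|\eta(x,z)-\eta(x,y)|\le\epsilon$. The vector $e_{qy}-e_{qz}$ is the gradient of $d(q,z)-d(q,y)$, so integrating along $[o,x]$ yields $|\Delta(x,z)-\Delta(x,y)|\le\epsilon$. Since $(y|z)_o\ge l-\Delta(y,z)/2$, Lemma 1(a) gives

$$|f_k(z)-f_k(y)|\le C\min(1,\epsilon)\le Ce^{-\beta(l-k)}e^{\beta\Delta(y,z)/2}.\tag{11}$$

Expanding $f_l$, the sum to be estimated is

$$\sum_{y\in V_l}e^{-\delta|y|}\sum_ze^{-\delta d(y,z)}\eta(y,z)\,\chi(|z|)f_k(z).$$

As $\sum_{y\in V_l}e^{-\delta|y|}\le C$, it suffices to bound the inner sum.

First replace $\chi(|z|)$ by $\chi(|y|+d(y,z))$. The arguments differ by $\Delta(y,z)$, so Lemma 1(c) bounds the change by $C\|\chi'\|_1$. Next replace $f_k(z)$ by $f_k(y)$. By (11), Lemma 1(b) and $\beta<\delta$, the change is at most $Ce^{-\beta(l-k)}(\|\chi\|_1+\|\chi'\|_1)$. What remains is

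$$f_k(y)\Big\langle e_{yo},\sum_ze^{-\delta d(y,z)}\chi(|y|+d(y,z))\,e_{yz}\Big\rangle,$$

which vanishes by (6). ∎

**Lemma 3.** $\|S^2\|\le C\sigma^{-1/2}$.

*Proof.* By equivariance, it suffices to bound $(S^2u)_o$ for $\|u\|\le1$. We have

$$(S^2u)_o=\sum_{x,z}P(o,x)P(x,z)\,\eta(x,z)\,\langle u_z,e_{zx}\rangle e_{ox}.$$

By (10), outside a set of pairs of total weight $O(1/\sigma)$, both $|x|$ and $d(x,z)$ are at least $m/2$, and $\Delta(x,z)\le m/2$. For these pairs, (2) bounds $|e_{ox}-e_{oz}|$ and $|e_{zx}-e_{zo}|$ by $2e^{-m/4}$. Replacing $\langle u_z,e_{zx}\rangle e_{ox}$ by $\langle u_z,e_{zo}\rangle e_{oz}$, which does not depend on $x$, gives

$$|(S^2u)_o|\le\sum_z\Big|\sum_xP(o,x)P(x,z)\eta(x,z)\Big|+\frac C\sigma.$$

Insert (9). For $x\in V_k$, replace $g(|x|)$ by $g(k)$, and then $g(d(x,z))$ by $g(|z|-k)$. Each replacement changes the total by $O(1/\sigma)$. Indeed, the prefactor is $O(\sigma^{-2})$, the sum containing the difference is $O(1)$ by Lemma 1(c), and the other sum is $O(\sigma)$. Since $|x|+d(x,z)=|z|+\Delta(x,z)$, we obtain

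$$|(S^2u)_o|\le\frac{C}{\sigma^2}W+\frac C\sigma,\qquad W=\sum_ze^{-\delta|z|}\Big|\sum_kg(k)g(|z|-k)f_k(z)\Big|.\tag{12}$$

Now

$$g(k)g(r-k)=\exp\Big(-\frac{(r-2m)^2+(r-2k)^2}{4\sigma^2}\Big).$$

Apply Cauchy–Schwarz with the weights $e^{-\delta|z|}e^{-(|z|-2m)^2/4\sigma^2}$, whose sum is at most $C\sigma$. This gives

$$W^2\le C\sigma\sum_{k,l}\sum_ze^{-\delta|z|}\chi_{kl}(|z|)f_k(z)f_l(z),$$

where

$$\chi_{kl}(r)=\exp\Big(-\frac{(r-2m)^2+(r-2k)^2+(r-2l)^2}{4\sigma^2}\Big).$$

The function $\chi_{kl}$ is a Gaussian of width comparable to $\sigma$. Its height is at most $M_{kl}=\exp(-[(k-m)^2+(l-m)^2]/4\sigma^2)$. Thus $\|\chi_{kl}'\|_1\le2M_{kl}$ and $\|\chi_{kl}\|_1\le C\sigma M_{kl}$. By Lemma 2,

$$W^2\le C\sigma\sum_{k,l}M_{kl}\big(1+\sigma e^{-\beta|k-l|}\big)\le C\sigma^3.$$

Substituting in (12) completes the proof. ∎

### 5.3 The contraction factor

**Theorem 1** (Blurring restores the hierarchy). *Let $V$ be a symmetric orbit and $\rho=\delta/(p-1)$.*

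1. *For all $\sigma\ge1$ and $n\ge1$,*
$$\|(J-\rho I)^2\|\le C\sigma^{-1/2}.$$
*In particular, the spectrum of $J$ lies within $C\sigma^{-1/4}$ of $\rho$.*
2. *Suppose $\mathbb H/\Gamma$ is not compact, and let $\rho<\theta<1$. There are $\sigma_0,\varepsilon,C>0$ such that*
$$\|\Phi^t(u)\|\le C\theta^t\|u\|$$
*for all $\sigma\ge\sigma_0$, $n\ge1$, $t\ge0$ and $\|u\|\le\varepsilon$.*

*Proof.* By (10) and $0\le d\coth d-d\le1$,

$$h=\frac{p-1}p\,m+O(\sigma),\qquad\mathbb E|d^2-m^2|=O(\sigma^3).$$

Also $h\ge1$, so $h$ is comparable to $\sigma^2$ for all $\sigma\ge1$. Hence

$$\alpha=\rho+O(1/\sigma),\qquad\mathbb E\Big|\frac{d^2}{h\sigma^2}-p\rho\Big|=O(1/\sigma).$$

By (7), the operator $B=J-\rho I$ is within $O(1/\sigma)$ of $u\mapsto p\rho\,S\bar u$. The square of the latter operator is $u\mapsto p^2\rho^2S^2\bar u$. Lemma 3 proves part 1.

For part 2, note that $\rho<1$ by (F2). Since $\|B\|\le C$, the binomial theorem gives

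$$\|J^k\|\le\rho^k+Ck\rho^{k-1}+C_k\sigma^{-1/2}.$$

Choose $k$, and then $\sigma_0$, so that this is at most $\theta^k/2$ for $\sigma\ge\sigma_0$. By (10) and $h\ge\sigma^2/C$, the quantity $\Lambda$ is bounded uniformly for $\sigma\ge1$. The Remark after Proposition 1 finishes the proof. ∎

By part 1, no rate $\theta<\rho$ is possible at large bandwidth. The optimal factor is therefore the dimension of the limit set divided by the dimension of the sphere at infinity.

## 6 Sharpness of the Conditions

**Theorem 2.** *Let $V$ be a symmetric orbit, with minimum distance $\ell$ between nodes. In each of the following cases, $J$ has spectral radius greater than one, so $V$ is not attracting.*

1. *$\sigma^2<\ell^2/\big(1+(p-1)\ell\coth\ell\big)$.*
2. *$\mathbb H/\Gamma$ is compact and $\sigma$ is large. In this case the spectral radius is at least $1+(e^{1-p}+o(1))\sigma^{-2}$.*

*Proof.* It suffices to take $n=1$. By (7), $J$ has a $\Gamma$-equivariant kernel with absolutely summable rows, and $J(y,x)=J(x,y)^\top$. The same holds for every power $A$ of $J$.

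Let $U$ be a centred Gaussian vector field on $V$ with $\Gamma$-invariant law. Write $Q(x,y)=\mathbf E[U_x\otimes U_y]$ and suppose $Q(x,x)=I$. Put

$$\tau(A)=\frac1p\mathbf E\langle(AU)_o,U_o\rangle=\frac1p\sum_y\operatorname{tr}[A(o,y)Q(y,o)].$$

Since $\|Q(y,o)\|\le1$, applying $A$ to the columns of $Q(\cdot,o)$ shows that $|\tau(A)|\le\|A\|$.

A summable $\Gamma$-invariant function of two nodes satisfies $\sum_yF(o,y)=\sum_yF(y,o)$, by inversion in $\Gamma$. Apply this to $F(x,y)=\mathbf E\langle A(x,y)(AU)_y,U_x\rangle$. Symmetry of $A$ and Cauchy–Schwarz give

$$\tau(A^2)=\frac1p\mathbf E|(AU)_o|^2\ge\tau(A)^2.$$

Thus $\|J^{2^k}\|\ge\tau(J)^{2^k}$, and the spectral radius is at least $\tau(J)$.

*Case 1.* Take the $U_x$ independent. Then $\tau(J)=\alpha+P(o,o)/h$, so

$$ph\,(\tau(J)-1)=\sum_{y\ne o}P(o,y)\Big[\frac{d^2}{\sigma^2}-1-(p-1)d\coth d\Big].$$

Every term is positive, because $r^2/(1+(p-1)r\coth r)$ is increasing.

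*Case 2.* Here $\delta=p-1$. Put $s=\sigma^{-2}$. The kernel $(\cosh d)^{-s}$ is positive definite [15]. Indeed, in Klein coordinates it equals

$$(1-x\cdot x)^{s/2}(1-y\cdot y)^{s/2}(1-x\cdot y)^{-s},$$

and the last factor is a power series in $x\cdot y$ with positive coefficients. Its mixed derivative, divided by $s$, is therefore a covariance:

$$Q(x,y)=(\cosh d)^{-s}\big[(s\tanh^2d-\operatorname{sech}^2d)\,e_{xy}\otimes e_{yx}+\operatorname{sech}d\;\Pi_{xy}\big],$$

with $Q(x,x)=I$. By (7),

$$\tau(J)=\alpha+\frac1{ph}\mathbb E\Big[(\cosh d)^{-s}\Big\{\Big(\frac{d^2}{\sigma^2}-1\Big)(s\tanh^2d-\operatorname{sech}^2d)+\frac{(p-1)d}{\sinh d\cosh d}\Big\}\Big].$$

By (10), $d/\sigma^2\to\delta$ with all moments, so the expectation tends to $\delta^2e^{-\delta}$. Since $ph\sim\delta^2\sigma^2$,

$$\tau(J)=\alpha+(e^{-\delta}+o(1))\sigma^{-2}.$$

It remains to show that $\alpha=1+o(\sigma^{-2})$. Set

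$$\psi(r)=\big(1+(p-1)r\coth r-r^2/\sigma^2\big)e^{-r^2/2\sigma^2}.$$

Then

$$phZ(1-\alpha)=\sum_y\psi(|y|)=-\int_0^\infty\psi'(r)\mathcal N(r)\,dr.$$

The main term of (F3) contributes zero, because $\psi(r)\sinh^{p-1}r$ is the derivative of $re^{-r^2/2\sigma^2}\sinh^{p-1}r$. The error term contributes $O(\sigma^Ce^{\delta'^2\sigma^2/2})$. By (8), $1-\alpha$ is exponentially small in $\sigma^2$. ∎

Together, Theorems 1 and 2 show that **a symmetric orbit is attracting at all sufficiently large bandwidths if and only if $\delta<p-1$.**

## 7 Stability of Arbitrary Trees

Consider a tree whose degrees all lie in $[3,D]$. Following [8], draw it in a totally geodesic plane of $\mathbb H$, with edges of length $\ell$ and equal angles at each vertex. Let $V$ be its vertex set.

**Theorem 3.** *For every $r_0\in(0,1/20]$ there is $A=A(p,D,r_0)$ such that the following holds whenever*

$$A\sqrt\ell\le\sigma\le\ell/A.$$

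*There is a stationary set $\{v':v\in V\}$ with $d(v,v')\le r_0$ for all $v$, and every such stationary set is attracting.*

*Proof.* The hypothesis gives $\ell\ge A^4$, $\ell/\sigma^2\le A^{-2}$, and $\mu:=e^{-\ell^2/2\sigma^2}\le e^{-A^2/2}$. Below, $o(\cdot)$ refers to $A\to\infty$, uniformly over trees and vertices.

*Distances.* Put $c_1=\log(2/\sin(\pi/D))$. Along a simple path $v_0,v_1,\dots$, we claim that $(v_0|v_{i+1})_{v_i}\le c_1$. This is clear for $i=0$. If it holds for $i-1$, then $(v_0|v_{i-1})_{v_i}\ge\ell-c_1$. By (2),

$$|e_{v_iv_0}-e_{v_iv_{i+1}}|\ge2\sin(\pi/D)-2e^{c_1-\ell}\ge\sin(\pi/D),$$

and a second use of (2) proves the claim for $i$. Hence vertices at graph distance $j$ are at distance between $j(\ell-2c_1)$ and $j\ell$.

Choose any points $x_w\in\bar B(w,r_0)$, fix $v$, and let $z\in\bar B(v,r_0)$. For neighbours $w\sim v$,

$$K(x_v,x_w)=(1+o(1))\mu,\qquad\log_zx_w=\ell\,(e_{zw}+o(1)).$$

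For vertices at graph distance $j_w\ge2$, we have $\frac34j_w\ell\le d(x_v,x_w)\le2j_w\ell$. Therefore

$$\sum_{j_w\ge2}j_w^2K(x_v,x_w)\le\sum_{j\ge2}j^2D^j\mu^{9j^2/16}=o(\mu).\tag{13}$$

*Convexity.* Equal angles give

$$\sum_{w\sim v}e_{vw}=0,\qquad\sum_{w\sim v}(I-e_{vw}\otimes e_{vw})\succeq\tfrac12\deg(v)\,I.$$

The field $z\mapsto e_{zw}$ has covariant derivative of norm $\coth d(z,w)\le2$. So each term of the second sum changes by at most $4r_0\le1/5$ over the ball, and

$$\sum_{w\sim v}(I-e_{zw}\otimes e_{zw})\succeq\tfrac34I.\tag{14}$$

Thus $\sum_{w\sim v}d(\cdot,w)$ has zero gradient at $v$ and Hessian at least $\frac34I$ on the ball. Its outward derivative on the boundary sphere is at least $\frac34r_0$.

*Existence.* Consider the outward derivative of $\frac12\sum_wK(x_v,x_w)d(\cdot,x_w)^2$ on that sphere. The term $w=v$ contributes a nonnegative amount, since the ball is convex. By (13) and the preceding paragraph, the other terms contribute at least $\mu\ell(\frac34r_0-o(1))>0$. The minimizer therefore lies in the ball.

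So the update maps $\prod_v\bar B(v,r_0)$ into itself. It is continuous in the product topology, by (1) and dominated convergence. In exponential coordinates this product is compact and convex, and the Schauder–Tychonoff theorem gives a stationary set.

*Attraction.* At any such stationary set, (13) and (14) give

$$Z_x\mathcal H_x\succeq(1+\mu\ell/2)I,\qquad\sum_yK(x,y)\Big(1+\frac{2d^2}{\sigma^2}\Big)\le1+C\mu\Big(1+\frac{\ell^2}{\sigma^2}\Big)\le1+\frac{\mu\ell}4.$$

By (5), $\|J\|\le(1+\mu\ell/4)/(1+\mu\ell/2)<1$ for every $n$. Apply the Remark after Proposition 1. ∎

**Remark.** A regular tree is itself stationary, so it is attracting throughout this range. By Theorem 2, it is not attracting when $\sigma^2<\ell/p$ and $\ell$ is large, in the planar case $p=2$. The order $\sqrt\ell$ of the lower bound is therefore correct for these trees.

## 8 Recovery from Finite Samples

A finite piece of a hierarchy has unbalanced leaves. They move, and they may form arbitrarily heavy clusters. We show that their influence nevertheless travels inward at bounded speed.

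**Theorem 4.** *Let $V$ be attracting with rate $\theta$ at bandwidth $\sigma$, and fix $n$. There are $\varepsilon,c>0$ with the following property. For any finite $F\subset V$, place $n$ observations arbitrarily within distance $\varepsilon$ of each node of $F$, and iterate (4) on these points alone. Then, for every $v\in F$ and every $a$,*

$$d(x^{(t)}_{v,a},v)\le2\theta^t\qquad\text{for }0\le t\le c\,d(v,V\setminus F)-1.$$

*Proof.* Complete the sample by putting $n$ observations exactly at each node of $V\setminus F$. Let $y_i^{(t)}$ be the resulting infinite trajectory. For small $\varepsilon$, each $y_i^{(t)}$ lies within $\theta^t$ of its node.

Fix $v$ and put $\omega(x)=e^{-p\,d(v,x)}$ and $\widetilde K=K^{1/2}$. Constants $L$ depend only on $V,\sigma,n$. Primes denote the next iterate. We need two summation bounds.

First, if each $q_j$ lies within distance $2$ of the node of index $j$, volume growth gives

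$$\sum_j\widetilde K(q,q_j)e^{p\,d(q,q_j)}\le L\qquad(q\in\mathbb H).\tag{15}$$

Second, for *any* finite configuration with normalized weights $P_{ij}$ and distances $d_{ij}$,

$$\sum_iP_{ij}e^{2pd_{ij}}\le L.\tag{16}$$

To see this, partition $\mathbb H$ into the Voronoi cells of a maximal $1$-separated set. If a cell holds $M$ observations, each of them has total kernel weight at least $Me^{-2/\sigma^2}$. The reciprocals of these totals therefore sum to at most $e^{2/\sigma^2}$ in each cell. Only $O(e^{(p-1)r})$ cells meet $B(x_j,r)$, so Gaussian decay gives (16).

Put $b_i=\min(1,d(x_i,y_i))$ for indices in the finite sample, and $b_i=1$ for the others. Let $\mathcal B$ be the set of indices in the finite sample with $b_i=1$. Define

$$\mathcal E=\sum_ib_i\,\omega(y_i)+\sum_{i\in\mathcal B}\omega(x_i).$$

We claim that $\mathcal E'\le L\mathcal E$.

*The first sum.* Suppose $b_i<1$, and apply (1) at $z=y_i'$. The total kernel weight is at least one and $\sum_jK(y_i,y_j)\log_zy_j=0$, so

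$$d(x_i',y_i')\le\Big|\sum_jK(x_i,x_j)\log_zx_j-\sum_jK(y_i,y_j)\log_zy_j\Big|.$$

Note that $d(z,y_i)\le2$. If $b_j<1$, the mean value inequality bounds the difference of the $j$th terms by $L(b_i+b_j)\widetilde K(y_i,y_j)$. If $b_j=1$, bound the two terms separately. With (15), this gives

$$b_i'\le L\sum_jb_j\widetilde K(y_i,y_j)+L\sum_{j\in\mathcal B}\widetilde K(y_i,x_j).$$

The inequality also holds when $b_i=1$, because of the term $j=i$. Multiplying by $\omega(y_i)$ and summing with (15), we get

$$\sum_ib_i'\,\omega(y_i)\le L\mathcal E.\tag{17}$$

Since $\omega(y_i')\le e^{2p}\omega(y_i)$, this controls the first sum in $\mathcal E'$.

*The second sum.* By (1), $d(x_i,x_i')\le\sum_jP_{ij}d_{ij}$. Jensen's inequality and (15) give

$$\omega(x_i')\le\omega(x_i)\sum_jP_{ij}e^{pd_{ij}}\le L\omega(x_i)+\sum_{j\in\mathcal B}P_{ij}e^{2pd_{ij}}\omega(x_j).$$

Sum over $i\in\mathcal B'$. The last term contributes at most $L\mathcal E$ by (16). For the first term, indices in $\mathcal B$ are already counted in $\mathcal E$. Indices in $\mathcal B'\setminus\mathcal B$ satisfy $\omega(x_i)\le e^pb_i'\omega(y_i)$ and are covered by (17). This proves the claim.

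Let $R=d(v,V\setminus F)$. Initially only the missing nodes contribute, so $\mathcal E^{(0)}\le Le^{-R}$. After enlarging $L$, we obtain $b^{(t)}_{v,a}\le L^{t+1}e^{-R}$. Take $c=1/\log(L/\theta)$. For $t+1\le cR$, this bound is at most $\theta^{t+1}<1$, and the triangle inequality completes the proof. ∎

**Corollary.** *Let $o\in V$, $F=V\cap\bar B(o,R)$ and $N=n|F|$, with $R$ large. After $\lfloor cR/2\rfloor-1$ iterations, every observation of a node in $\bar B(o,R/2)$ lies within $O(N^{-c'})$ of that node, where $c'>0$ does not depend on $R$.*

*Proof.* These nodes have $d(v,V\setminus F)\ge R/2$, and $N=O(e^{(p-1)R})$. ∎

The corollary applies even with one observation per node and adversarial errors.

## 9 Conclusion & Future Works

Hierarchies can be attracting states of hyperbolic Gaussian blurring. For symmetric orbits at large bandwidth, attraction occurs exactly when the data grow at a smaller exponential rate than the ambient space, and the ratio of the two exponents is the limiting contraction factor. Irregular trees are attracting in a range of bandwidths, and finite samples inherit the denoising away from their leaves.

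Our results are local in the size of the error, assume equally many observations per node, and give no recovery guarantee near the leaves. It remains open to describe the full basin of attraction and to treat random branching at arbitrarily large bandwidth. We also do not know whether a regular tree passes from instability to attraction at a single critical bandwidth.

## Appendix: Proof of Proposition 1

Finiteness of $\Lambda$ follows from $P\le K$, $\mathcal H_x\succeq I$ and the exponential bound on the number of nodes in a ball.

For nodes $x,y$ and tangent vectors with $|w|,|w'|\le1$, put

$$D_{xy}(w,w')=\tfrac12d(\exp_xw,\exp_yw')^2.$$

We first show that its derivatives of orders one to three are bounded by $C(1+d)$, with $C=C(p)$.

In the hyperboloid model, $q(w,w')=\cosh d(\exp_xw,\exp_yw')$ is minus the Minkowski product of the two points. Minkowski products between orthonormal frames at $x$ and $y$, including the position vectors, are at most $\cosh d$ in absolute value. Hence the derivatives of $q$ up to order three are $O(\cosh d)$, while $q\ge e^{-2}\cosh d$. The function $\phi(q)=\frac12\operatorname{arcosh}^2q$ is smooth on $[1,\infty)$ and satisfies $|\phi^{(j)}(q)|\le C(1+\log q)q^{-j}$ for $1\le j\le3$. The chain rule gives the stated bound.

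Fix $(x,a)$. The point $\exp_xw$ is the updated observation exactly when $G(w)=0$, where

$$G(w)=\frac1n\sum_{y,b}P(x,y)\exp\Big(-\frac{D_{xy}(u_{x,a},u_{y,b})-D_{xy}(0,0)}{\sigma^2}\Big)\nabla_wD_{xy}(w,u_{y,b}).$$

Apart from the factor $P(x,y)$, each summand has first and second derivatives in $(w,u_{x,a},u_{y,b})$ bounded by $C(1+d)e^{C_0(1+d)/\sigma^2}$, for a suitable $C_0(p)$. To first order, its two factors are

$$1+\frac d{\sigma^2}\big(\langle u_{x,a},e_{xy}\rangle+\langle u_{y,b},e_{yx}\rangle\big)\qquad\text{and}\qquad-d\,e_{xy}+H_{xy}w-T_{xy}u_{y,b}.$$

The constant term of $G$ vanishes by stationarity. Taylor's theorem therefore gives $\|J\|\le C\Lambda$ and

$$\mathcal H_x^{-1}G(w)=w-(Ju)_{x,a}+O\big(\Lambda(|w|^2+\|u\|^2)\big).$$

Choose $C'$ large and $\|u\|$ small, in terms of $p$ and the bound for $\Lambda$. Then $w\mapsto w-\mathcal H_x^{-1}G(w)$ maps the closed ball of radius $C'\|u\|^2$ about $(Ju)_{x,a}$ into itself. By Brouwer's theorem, $G$ has a zero in that ball. The Fréchet functional is strictly convex, so this zero is $\Phi(u)_{x,a}$. ∎
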